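\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\KL}{{\rm KL}}

\begin{document}

\title{Optimal Finite-time and Fixed-time Convergence without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous-time gradient method can be made arbitrarily fast by rescaling time, so its convergence time should be judged under a speed limit. In this paper, the best convergence time at speed $v$ is determined, up to an absolute constant, over all differentiable convex functions and all continuous monotone maps on $\R^n$ with a solution within distance $r$. It is of order $\sqrt n\,r/v$. The method that attains it measures only the gradient direction at its own position, stores polynomially many measurements, and reaches a solution exactly. No growth condition or condition number is involved. A discrete form with the same path length and a polynomial number of gradient evaluations is also given. When the initial distance $R$ is unknown and the speed limit is $\psi(R)$, fixed-time convergence is shown to be possible if and only if $1/\psi$ is integrable. The main tool is a multi-scale Lyapunov function, which also yields the optimal competitive ratio $\Theta(\sqrt n)$ for chasing nested convex bodies.
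\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ontinuous-time} models allow a gradient method (GM) to be designed with the tools of system control. One such design goal is exact arrival at the minimum point. Normalized and rescaled gradient flows arrive in a finite time \cite{cortes,romero}. With the fixed-time stability theory of \cite{polyakov}, the arrival time can be bounded independently of the initial condition \cite{gargpanagou}. Chen, Wei and Chen \cite{chen} obtain this property from a dynamic scalar gain, and bound the time by the first zero of a trigonometric or Mittag-Leffler function. These fixed-time results rely on strong convexity or a related growth condition. Two problems are accordingly posed in \cite{chen}: to treat functions that are not strongly convex, and to find discrete forms.

The first problem needs a normalization, since a change of time can alter any rate \cite{muehlebach}; see also \cite{garg26}. For a physical system, the natural one is a bound on the speed, and the convergence time is then governed by the length of the trajectory. A positive scalar gain does not change this length. For convex functions on $\R^n$, gradient curves have finite length, but the available general bounds grow at least exponentially with $n$ \cite{manselli,gupta}. Nesterov's flow can have infinite length \cite{ryu}. For monotone maps, which describe saddle-point problems, a flow with a scalar gain may not converge at all.

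Short paths are also studied in online computation. In nested convex body chasing, a decreasing sequence of convex sets is revealed, and a player must enter each set before seeing the next. The competitive ratio is at least of order $\sqrt n$ \cite{friedman}. It is shown to be finite in \cite{bansal}, $O(n\log n)$ in \cite{argue}, and $O(\sqrt{n\log n})$ in \cite{bubeck}, where Gaussian-weighted centroids are used. The last bound is the best one known to the author. In that model entire sets are revealed, whereas a GM sees only the gradient where it stands.

This paper answers both problems of \cite{chen}, with the optimal dependence on the dimension. If a solution lies within distance $r$, one GM reaches a solution of every convex or monotone problem along a path of length $O(\sqrt n\,r)$, using bounded memory (Theorem \ref{thm:finite}). Every GM needs length $\sqrt n\,r/8$ on some smooth strongly convex function (Theorem \ref{thm:lower}). A discrete form has the same length and uses ${\rm poly}(n,\ln(1/\varepsilon))$ gradients for accuracy $\varepsilon$ (Theorem \ref{thm:discrete}). The speed limits that permit fixed-time convergence are then characterized (Theorems \ref{thm:fixed} and \ref{thm:fixedlower}). The central step removes the logarithm from the bound of \cite{bubeck} by applying its Gaussian weighting repeatedly, at separated scales.

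Section \ref{sec2} states the model and the tools. Section \ref{sec3} constructs the finite-time GM and proves its optimality. Section \ref{sec4} treats fixed-time convergence, and Section \ref{sec5} concludes.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm and $B(y,r)$ is a closed ball. A convex body is a compact convex set with nonempty interior. $\xi$ is a standard Gaussian vector in $\R^n$. The mean of a probability measure $\pi$ is $\bar\pi$. $W$ is the $1$-Wasserstein distance and $\KL$ is the relative entropy. $\mathcal C$ is the set of $C^\infty$ functions with $\mu I\preceq\nabla^2f\preceq LI$ for some $0<\mu\le L$ depending on $f$.

\section{Preliminaries}\label{sec2}
\begin{definition}
The class $\mathcal M$ consists of the continuous maps $F:\R^n\to\R^n$ for which
\[
S(F)=\{x^*:\langle F(x),x-x^*\rangle\ge0\ \text{for all }x\}
\]
is nonempty. The initial distance is $R={\rm dist}(x(0),S(F))$.
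\end{definition}

Every continuous monotone map with a zero belongs to $\mathcal M$, and $S(F)$ is then its set of zeros. This covers $F=\nabla f$ for every differentiable convex $f$ that has a minimum point.

\begin{definition}
Fix $x(0)$. A local GM assigns to each $F\in\mathcal M$ a locally Lipschitz trajectory $x_F$ starting from $x(0)$, such that $x_{\tilde F}=x_F$ on $[0,t]$ whenever $\tilde F=F$ on a neighborhood of $x_F([0,t])$. Its convergence time $T(F)$ is the first time after which it rests at a zero of $F$, and is infinite if there is no such time.
\end{definition}

A local GM may thus use any memory and any derivatives of $F$. A probability measure is called $\eta$-log-concave if its density is proportional to $\exp(-U(w)-\|w\|^2/(2\eta^2))$ with $U:\R^n\to(-\infty,+\infty]$ convex. The following facts are known.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item \cite{prekopa} The convolution of log-concave functions is log-concave.
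\item (Gr\"unbaum's inequality \cite{lovasz}) Under a log-concave probability density, every closed half-space containing the mean has mass at least $1/{\rm e}$.
\item \cite{bobkov} If $\nu$ is $\eta$-log-concave, then for every probability measure $\nu'$ and every Lipschitz function $g$,
\begin{align}
W(\nu',\nu)^2&\le2\eta^2\,\KL(\nu'\|\nu),\label{eq:tal}\\
\int g^2\ln\frac{g^2}{\int g^2\dd\nu}\dd\nu&\le2\eta^2\int\|\nabla g\|^2\dd\nu.\label{eq:lsi}
\end{align}
\item (Helly's theorem) If finitely many convex sets in $\R^n$ have no common point, then some $n+1$ or fewer of them have no common point.
\end{enumerate}
\end{lemma}

The next lemma reverses Jensen's inequality for small nonnegative functions, with no dependence on $n$.

\begin{lemma}\label{lem:reverse}
There is an absolute constant $p\in(0,1/4)$ with the following property. Let $\nu$ be $\eta$-log-concave, and let $D\ge0$ be a $C^2$ function on $\R^n$ with $\nabla^2D\preceq256\eta^{-2}I$. If $\Delta:=-\ln\int{\rm e}^{-D/2}\dd\nu\le p$, then $\int D\dd\nu\le4\Delta$.
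\end{lemma}
\begin{proof}
Choose $p$ so small that $128/\ln(1/(2p))\le1/100$. Since $D$ remains nonnegative after a gradient step of size $\eta^2/256$, one has $\|\nabla D\|^2\le512\eta^{-2}D$. Hence $h=\sqrt{D/2}$ is $(8/\eta)$-Lipschitz. From $\min\{h,1\}^2\le1.6(1-{\rm e}^{-h^2})$ and $1-{\rm e}^{-\Delta}\le\Delta$,
\[
q:=\nu(h>1)\le\int\min\{h,1\}^2\dd\nu\le1.6\Delta\le2p.
\]
Let $g=\max\{h-1,0\}$, which vanishes outside a set of mass $q$. If $q>0$, Jensen's inequality on this set and (\ref{eq:lsi}) give
\[
\ln(1/q)\int g^2\dd\nu\le\int g^2\ln\frac{g^2}{\int g^2\dd\nu}\dd\nu\le128q.
\]
Thus $\int g^2\dd\nu\le q/100$, which also holds if $q=0$. Since $h=\min\{h,1\}+g$, its $L^2(\nu)$ norm is at most $1.1\sqrt{1.6\Delta}$. Therefore $\int D\dd\nu=2\int h^2\dd\nu\le4\Delta$.
\end{proof}

The last lemma changes a function away from a trajectory. It is used for the lower bounds.

\begin{lemma}\label{lem:hide}
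Let $f\in\mathcal C$ be positive on a compact set $X$, and let $q(x)=\|x-a\|^2-\varrho^2$.
\begin{enumerate}
\item If $f<0$ and $q<0$ on a compact set $Y$, there are $\tilde f\in\mathcal C$ and $\epsilon>0$ such that $\tilde f=f$ near $X$, $\tilde f\ge\max\{f,\epsilon q\}$ everywhere, and $\tilde f<0$ on $Y$.
\item If $f(a)<0$, there is $\tilde f\in\mathcal C$ with minimum point $a$ such that $\tilde f=f$ near $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\epsilon>0$ so that $f-\epsilon q$ is strongly convex and is positive on $X$. Let $\varphi$ be a smooth convex function with $\varphi(s)=|s|$ for $|s|\ge\sigma$, and set
\[
\tilde f=\tfrac12\big(f+\epsilon q+\varphi(f-\epsilon q)\big).
\]
Its Hessian is a convex combination of $\nabla^2f$ and $2\epsilon I$, plus a positive semidefinite term of compact support. Hence $\tilde f\in\mathcal C$. The difference $\tilde f-\max\{f,\epsilon q\}$ lies in $[0,\sigma]$ and vanishes where $|f-\epsilon q|\ge\sigma$. A small $\sigma$ gives 1). For 2), take $\varrho=0$. Then $\tilde f=\epsilon q$ near $a$ when $\sigma$ is small.
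\end{proof}

\section{Design of optimal finite-time GM}\label{sec3}
A measurement $F(x)\ne0$ gives a \emph{cut}
\[
H(x)=\{z:\langle F(x),z-x\rangle\le0\},
\]
which contains $S(F)$. The design follows the region left by the cuts while moving as little as possible.

\subsection{Multi-scale Lyapunov function}
Let $B(y,r)=K_0\supseteq K_1\supseteq\cdots$ be convex bodies, revealed one at a time. Fix $\delta\in(0,1/2]$ and put
\[
b=\ln\frac3\delta,\qquad J=\lceil\log_2b\rceil,\qquad\eta_j=16^{j-J}\frac r{\sqrt n}.
\]
Let $V_k^{-1}$ be $0$ on $K_k$ and $+\infty$ elsewhere, and let $m_k^{-1}(z)=z$. For $0\le j\le J$, define
\begin{align}
V_k^j(z)&=-\ln{\mathbb E}\exp\big(-\tfrac12V_k^{j-1}(z+\eta_j\xi)\big),\label{eq:V}\\
\nu_{k,z}^j({\rm d}w)&\propto\exp\Big(-\tfrac12V_k^{j-1}(w)-\frac{\|w-z\|^2}{2\eta_j^2}\Big)\dd w,\nonumber\\
m_k^j(z)&=\int m_k^{j-1}\dd\nu_{k,z}^j,\nonumber
\end{align}
where $\nu^j_{k,z}$ is a probability measure. By convexity, $m_k^j(z)\in K_k$.

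Level $0$ is a Gaussian-weighted centroid, as in \cite{bubeck}. Its potential contains a term of order $n\ln(1/\delta)$ when the body shrinks by the factor $\delta$. Each further level halves this term. The form of (\ref{eq:V}) is borrowed from the Parisi recursion for spin glasses \cite{panchenko}, although no result of that theory is used.

\begin{lemma}\label{lem:V}
For $0\le j\le J$ and $k\le l$, the following hold.
\begin{enumerate}
\item $V_k^j$ is smooth, $0\le V_k^j\le V_l^j$, and $0\preceq\nabla^2V_k^j\preceq\eta_j^{-2}I$.
\item $m_k^j$ is $1$-Lipschitz.
\item $\|m_l^j(z)-m_k^j(z)\|\le2\eta_j\big(V_l^j(z)-V_k^j(z)\big)^{1/2}$.
\item If $K_l$ contains a ball of radius $\delta r$, then $V_l^J(y)\le7n$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The inequalities between the functions follow by induction, and convexity follows from Lemma \ref{lem:known}. In particular, $\nu_{k,z}^j$ is $\eta_j$-log-concave. Differentiating the Gaussian kernel gives $\nabla^2V_k^j=\eta_j^{-2}I-\eta_j^{-4}{\rm Cov}(\nu_{k,z}^j)$.

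2) Let $\nu=\nu_{k,z}^j$ and $\nu'=\nu_{k,z'}^j$. Using (\ref{eq:tal}) in both directions,
\begin{align*}
W(\nu,\nu')^2&\le\eta_j^2\big(\KL(\nu\|\nu')+\KL(\nu'\|\nu)\big)\\
&=\langle z-z',\bar\nu-\bar\nu'\rangle\le\|z-z'\|\,W(\nu,\nu').
\end{align*}
Thus $W(\nu,\nu')\le\|z-z'\|$, and the claim follows by induction.

3) Write $\Delta=V_l^j(z)-V_k^j(z)$, $\nu_k=\nu_{k,z}^j$ and $\nu_l=\nu_{l,z}^j$. For $j=0$, $\KL(\nu_l\|\nu_k)=\Delta$ and (\ref{eq:tal}) applies. For $j\ge1$, put $D=V_l^{j-1}-V_k^{j-1}\ge0$. Then
\begin{equation}\label{eq:density}
{\rm d}\nu_l/{\rm d}\nu_k={\rm e}^{\Delta-D/2},
\end{equation}
so $\KL(\nu_l\|\nu_k)+\frac12\int D\dd\nu_l=\Delta$. By 2), induction and (\ref{eq:tal}),
\begin{align*}
\|m_l^j(z)-m_k^j(z)\|&\le\int\|m_l^{j-1}-m_k^{j-1}\|\dd\nu_l+W(\nu_l,\nu_k)\\
&\le(2\eta_{j-1}+\eta_j)\sqrt{2\Delta}\le2\eta_j\sqrt\Delta.
\end{align*}

4) Let $B(a,\delta r)\subseteq K_l$. We show that
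\begin{equation}\label{eq:range}
V_l^j(z)\le\frac{\|z-a\|^2}{2\eta_j^2}+n\big(2^{-j}b+\ln129\big).
\end{equation}
Let $Q=[-\delta,\delta]^n$, so that $a+\eta_0Q\subseteq K_l$. By the symmetry of $Q$,
\[
{\mathbb P}(\xi\in u+Q)\ge{\rm e}^{-\|u\|^2/2}\,{\mathbb P}(\xi\in Q)\ge{\rm e}^{-\|u\|^2/2}(\delta/3)^n.
\]
This proves (\ref{eq:range}) for $j=0$. The induction step follows from
\[
{\mathbb E}\,{\rm e}^{-64\|u+\xi\|^2}=129^{-n/2}\,{\rm e}^{-64\|u\|^2/129}
\]
with $u=(z-a)/\eta_j$. Finally, $\|y-a\|\le r$ and $2^{-J}b\le1$ give $V_l^J(y)\le(3/2+\ln129)n\le7n$.
\end{proof}

Because of the square root in 3), this estimate does not control many small changes. Each level is therefore refreshed only after its own potential has increased by $p$.

For a level $j$, a point $z$ and a starting index $k$, define the refresh indices $k=k_0<k_1<\cdots$ by letting $k_{i+1}$ be the first $l$ with $V_l^j(z)>V_{k_i}^j(z)+p$, or $+\infty$ if there is none. For $k_i\le l<k_{i+1}$, define probability measures by
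\begin{equation}\label{eq:pi}
\left\{\begin{aligned}
\pi_l(0,z,k)&=\text{unit mass at }m_{k_i}^0(z),\\
\pi_l(j,z,k)&=\int\pi_l(j-1,w,k_i)\,\nu_{k_i,z}^j({\rm d}w),\quad j\ge1.
\end{aligned}\right.
\end{equation}
The refresh indices are Borel functions of $z$, so the integrals are well defined. The measure $\pi_l=\pi_l(j,z,k)$ depends only on the bodies revealed up to index $l$. By induction, $\bar\pi_{k_i}=m_{k_i}^j(z)$. Define the cost
\[
c_l(j,z,k)=\sum_{s=k}^{l-1}\Big(\|\bar\pi_{s+1}-\bar\pi_s\|+\eta_0\,\pi_s(\R^n\setminus K_{s+1})\Big).
\]

\begin{lemma}\label{lem:cost}
The measure $\pi_l(j,z,k)$ is supported in $K_l$. With $\Lambda=6/p$,
\begin{equation}\label{eq:cost}
c_l(j,z,k)\le\Lambda\eta_j\big(V_l^j(z)-V_k^j(z)\big).
\end{equation}
\end{lemma}
\begin{proof}
For $j=0$ and $k_i\le l<k_{i+1}$, the measure $\nu_{k_i,z}^0$ gives mass at most $1-{\rm e}^{-p}<1/{\rm e}$ to the complement of $K_l$. By Gr\"unbaum's inequality its mean lies in $K_l$. The support claim for $j\ge1$ then follows from (\ref{eq:pi}).

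We prove (\ref{eq:cost}) by induction on $j$. Fix $i$ and write $\Delta_l=V_l^j(z)-V_{k_i}^j(z)$.

First let $k_i\le l<k_{i+1}$, so that $\Delta_l\le p$. If $j=0$, no cost is incurred from $k_i$ to $l$. If $j\ge1$, put $D=V_l^{j-1}-V_{k_i}^{j-1}$. By Lemma \ref{lem:V}, $D\ge0$ and $\nabla^2D\preceq256\eta_j^{-2}I$. By (\ref{eq:density}), $-\ln\int{\rm e}^{-D/2}\dd\nu_{k_i,z}^j=\Delta_l$. The triangle inequality, the induction hypothesis and Lemma \ref{lem:reverse} bound the cost from $k_i$ to $l$ by
\begin{align}
\int c_l(j-1,w,k_i)\,\nu_{k_i,z}^j({\rm d}w)&\le\Lambda\eta_{j-1}\int D\dd\nu_{k_i,z}^j\nonumber\\
&\le\tfrac14\Lambda\eta_j\Delta_l.\label{eq:inner}
\end{align}

Now let $l=k_{i+1}$, so that $\Delta_l>p$. The last step costs at most
\[
\|\bar\pi_{l-1}-\bar\pi_{k_i}\|+\|m_l^j(z)-m_{k_i}^j(z)\|+\eta_0.
\]
The first term is at most the cost from $k_i$ to $l-1$. By (\ref{eq:inner}) and Lemma \ref{lem:V}, the whole cost from $k_i$ to $l$ is at most
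\[
\tfrac12\Lambda\eta_j\Delta_l+2\eta_j\sqrt{\Delta_l}+\eta_j\le\Big(\frac\Lambda2+\frac3p\Big)\eta_j\Delta_l=\Lambda\eta_j\Delta_l.
\]
Adding the completed intervals and the last incomplete one gives (\ref{eq:cost}).
\end{proof}

\subsection{Discrete design}
From now on, $\pi_k=\pi_k(J,y,0)$. Let $z_k$ be the centroid of $K_k$, and choose the iterates
\begin{equation}\label{eq:rule}
x_k=(1-\lambda)\bar\pi_k+\lambda z_k,\qquad\lambda=\frac1{nb}.
\end{equation}
Then $x_k$ is interior to $K_k$, and $x_0=y$ by symmetry.

\begin{theorem}\label{thm:core}
There is an absolute constant $C_0$ with the following property. If $K_l$ contains a ball of radius $\delta r$, then rule (\ref{eq:rule}) satisfies
\[
\sum_{k<l}\|x_{k+1}-x_k\|\le C_0\sqrt n\,r.
\]
If in addition $x_k$ is not interior to $K_{k+1}$ for any $k<l$, then
\[
l\le N:=C_0n^3\ln^5(3/\delta).
\]
\end{theorem}
\begin{proof}
Lemmas \ref{lem:V} and \ref{lem:cost} give $c_l(J,y,0)\le7\Lambda n\eta_J$. Since $\eta_J/\eta_0=16^J\le16b^4$,
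\begin{align}
\sum_{k<l}\|\bar\pi_{k+1}-\bar\pi_k\|&\le7\Lambda\sqrt n\,r,\label{eq:len}\\
\sum_{k<l}\pi_k(\R^n\setminus K_{k+1})&\le112\Lambda nb^4.\label{eq:mass}
\end{align}
Put $\gamma_k=1-{\rm vol}(K_{k+1})/{\rm vol}(K_k)$. Then
\begin{equation}\label{eq:vol}
\sum_{k<l}\gamma_k\le\ln\frac{{\rm vol}(K_0)}{{\rm vol}(K_l)}\le nb.
\end{equation}
Also $z_k=(1-\gamma_k)z_{k+1}+\gamma_kz'$ for some $z'\in K_0$, so $\|z_{k+1}-z_k\|\le2r\gamma_k$. With (\ref{eq:len}), the total length is at most $7\Lambda\sqrt n\,r+2r$.

For the second claim, take a nonconstant affine function $\ell$ with $\ell(x_k)=0$ and $\ell\le0$ on $K_{k+1}$. Let $M=\max_{K_k}\ell>0$.

Suppose $\ell(z_k)\ge-M/n$. By Gr\"unbaum's inequality, $K_k\cap\{\ell\ge-M/n\}$ has at least the fraction $1/{\rm e}$ of the volume of $K_k$. The homothety of ratio $n/(n+1)$ about a maximizer of $\ell$ on $K_k$ maps this set into $K_k\cap\{\ell\ge0\}$. Hence $\gamma_k\ge{\rm e}^{-2}$. By (\ref{eq:vol}), this case occurs at most ${\rm e}^2nb$ times.

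Suppose instead $\ell(z_k)<-M/n$. Then (\ref{eq:rule}) gives $\ell(\bar\pi_k)\ge\lambda M/n$. Since $\ell\le M$ on the support of $\pi_k$, one has $\pi_k(\ell>0)\ge\lambda/n$. By (\ref{eq:mass}), this case occurs at most $112\Lambda n^3b^5$ times.
\end{proof}

The length bound does not depend on $\delta$. This gives a discrete GM whose path length stays bounded as the accuracy improves.

\begin{theorem}\label{thm:discrete}
Let $f$ be differentiable and convex, with a minimum point $x^*\in B(y,r)$, and let $\|\nabla f\|\le G$ on $B(y,2r)$. Given $\varepsilon\in(0,1]$, run (\ref{eq:rule}) with $\delta=\varepsilon/2$, $K_0=B(y,2r)$ and $K_{k+1}=K_k\cap H(x_k)$, where $F=\nabla f$. An iterate with $f(x_l)-f(x^*)\le\varepsilon Gr$ is reached within $C_0n^3\ln^5(6/\varepsilon)$ steps, along a path of length at most $2C_0\sqrt n\,r$.
\end{theorem}
\begin{proof}
On $B(x^*,\varepsilon r)\subseteq K_0$ one has $f\le f(x^*)+\varepsilon Gr$. By convexity, every cut made before such an iterate is reached contains this ball. Apply Theorem \ref{thm:core}.
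\end{proof}

\begin{remark}
Theorem \ref{thm:core} gives the competitive ratio $O(\sqrt n)$ for nested convex body chasing, which matches the lower bound of \cite{friedman}.
\begin{itemize}
\item For nonempty nested closed convex sets $Q_k\subseteq B(y,r)$, apply (\ref{eq:rule}) to $K_0=B(y,2r)$ and $K_k=Q_k+B(0,2\delta r)$. This online rule stays within $2\delta r$ of $Q_k$ and has length at most $2C_0\sqrt n\,r$.
\item These rules map finite histories into a compact ball. By Tychonoff's theorem they have a pointwise cluster point as $\delta\to0$. It is an online rule with $x_k\in Q_k$ and the same length bound.
\item For general requests, intersect them with $B(y,r)$, and restart with $r=2\,{\rm dist}(y,Q_k)$ whenever $Q_k$ misses this ball. The radii at least double, so the total cost is $O(\sqrt n)$ times the distance from $y$ to the last request.
\end{itemize}
\end{remark}

\subsection{Continuous design}
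Exact arrival needs a further argument, since the remaining region can become thin while its diameter stays large. The following GM moves along line segments and measures $F/\|F\|$ at some of their endpoints. It stops if a measurement gives $F=0$.

A \emph{probe} of radius $h$ at $y$ measures $u=F(y)/\|F(y)\|$, moves to $y'=y-3hu$, measures $u'=F(y')/\|F(y')\|$, and returns to $y$. Its length is $6h$. It succeeds if $\langle u,u'\rangle\ge1/2$. In that case $H(y')$ misses $B(y,h)$, because $\langle u',z-y'\rangle\ge h/2$ on this ball. This is the separating step of hyperplane projection methods \cite{solodov}.

To \emph{clear} a set means to return at most $n+1$ cuts whose intersection misses it. A \emph{flat} is a translate of a coordinate subspace. Fix $\delta=cn^{-5}$, with an absolute constant $c\le1/2$ so small that
\begin{equation}\label{eq:delta}
60n^{3/2}\delta(N+1)\le1\quad\text{for all }n\ge1.
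\end{equation}

Two procedures are defined for a flat $E$ and a point $y\in E$. Each starts at $y$, has a convex target $Q$, and stores the cuts it obtains. Write $Q'$ for the intersection of $Q$ with its stored cuts. As soon as $Q'$ is empty, the procedure moves back to $y$ and clears $Q$, selecting the cuts by Helly's theorem.

\medskip
\noindent$\textsc{Zoom}(E,y,r)$ has target $Q=E\cap B(y,r)$. Set $K_0=B(y,2r)$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Compute $x_k$ by (\ref{eq:rule}) and move to its orthogonal projection $y_k$ on $E$.
\item Call $\textsc{Halve}(E,y_k,2\delta r)$.
\item Set $K_{k+1}=Q'+B(0,2\delta r)$.
\end{enumerate}

\noindent$\textsc{Halve}(E,y,r)$ has target $Q=E\cap(y+[-r,r]^n)$. It keeps a box $P\supseteq Q'$, initially $Q$, whose center is denoted by $w$. In round $i=0,1,\ldots$, put $h_i=2^{-i}\sqrt n\,r$ and do the following.
\begin{enumerate}
\item Make a probe of radius $h_i$ at $w$.
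\item For each coordinate direction of $E$ in turn, let $E'$ be the hyperplane of $E$ through $w$ orthogonal to it. Call $\textsc{Zoom}(E',w,h_i)$. Replace $P$ by the half of $P$, bounded by $E'$, that contains $Q'$, and move to its center.
\item Retain at most $2n(n+1)$ cuts that still imply $Q'\subseteq P$.
\end{enumerate}

Throughout round $i$ one has $P\subseteq B(w,h_i)$. Hence a successful probe makes $Q'$ empty. After the call in step 2), the convex set $Q'$ misses $E'$, so it lies on one side of $E'$. Step 3) is possible by Helly's theorem, applied to the part of $Q$ strictly beyond each face of $P$. Recursion on hyperplane sections comes from \cite{bansal}, and the use of small subproblems to keep a recursion cheap comes from \cite{argue}.

Given any $r_0>0$, the GM runs the stages
\begin{equation}\label{eq:GM}
\textsc{Zoom}(\R^n,x(0),r_i),\qquad r_i=2^ir_0,\quad i=0,1,\ldots
\end{equation}
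If a stage never returns, the state rests at the limit of its path after traversing it.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C_1$ such that, for every $F\in\mathcal M$, the path of GM (\ref{eq:GM}) ends at a zero of $F$ and has length at most $C_1\sqrt n(r_0+4R)$. At constant speed $v$,
\[
T(F)\le C_1\sqrt n\,(r_0+4R)/v.
\]
Moreover, only $O(n^5\ln^5(2n))$ measurements are stored at any time.
\end{theorem}
\begin{proof}
In \textsc{Zoom}, the cube cleared in step 2) contains $E\cap B(x_k,2\delta r)$, so $x_k\notin K_{k+1}$. The bodies $K_k$ are nested, and each contains a ball of radius $2\delta r$. By Theorem \ref{thm:core}, there are at most $N+1$ calls to \textsc{Halve}, and the points $y_k$ travel at most $2C_0\sqrt n\,r$.

Let $Z_dr$ and $A_dr$ be the suprema of the lengths of finite portions of \textsc{Zoom} and \textsc{Halve} on flats of dimension $d$. Put $Z_{-1}=0$. Adding the probes, the calls, the moves between centers and the final return gives
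\[
A_d\le13\sqrt n+n+2n^{3/2}Z_{d-1}\le15n^{3/2}(1+Z_{d-1}).
\]
By (\ref{eq:delta}),
\begin{align*}
Z_d&\le4+2C_0\sqrt n+2\delta(N+1)A_d\\
&\le4+2C_0\sqrt n+\tfrac12(1+Z_{d-1}).
\end{align*}
Hence $Z_d\le9+4C_0\sqrt n\le C_1\sqrt n$, and stage $i$ has length at most $C_1\sqrt n\,r_i$.

Every cut contains $S(F)$, so stage $i$ can return only if $R>r_i$. Thus some stage never returns, and the radii of the stages that are started sum to at most $r_0+4R$. This proves the length bound, and the path has a limit $\bar x$.

Suppose that no measurement gives $F=0$. Calls are nested to depth at most $2n+2$, so there is a deepest call that never returns. All of its own calls return. It cannot be \textsc{Zoom}, which makes finitely many calls. It is therefore a call of \textsc{Halve} with infinitely many failed probes. The endpoints of these probes tend to $\bar x$. If $F(\bar x)\ne0$, continuity would give $\langle u,u'\rangle\to1$, a contradiction. Hence $F(\bar x)=0$.

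Finally, an active \textsc{Zoom} stores at most $(N+1)(n+1)$ cuts, which determine all the bodies used in (\ref{eq:rule}). An active \textsc{Halve} stores $O(n^2)$ cuts. Multiplying by the depth gives the memory bound.
\end{proof}

The factor $\sqrt n$ cannot be improved. The proof realizes the hypercube argument of \cite{friedman} by smooth strongly convex functions.

\begin{theorem}\label{thm:lower}
For every local GM and every $r>0$, there is $f\in\mathcal C$ with $R\le r$ for which the trajectory either never reaches the minimum point or travels at least $\sqrt n\,r/8$ before reaching it.
\end{theorem}
\begin{proof}
Let $x(0)=0$, and assume that the minimum point is reached for every such $f$. Take $\|a\|=2r/3$ and put
\[
f_0(x)=\|x-a\|^2-r^2/9,\qquad Y_0=a+[-s,s]^n,
\]
where $s=r/(4\sqrt n)$. For $k=0,\ldots,n$ we construct $f_k\in\mathcal C$, a face $Y_k$ of $Y_0$ of dimension $n-k$, and a time $t_k$ such that:
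\begin{itemize}
\item $f_k\ge f_0$ everywhere and $f_k<0$ on $Y_k$;
\item on $[0,t_k]$, the trajectory for $f_k$ stays in $\{f_k>0\}$ and has length at least $ks/2$.
\end{itemize}
The first property puts the minimum point of $f_k$ in $\{f_0<0\}\subseteq B(0,r)$. Both properties hold for $k=0$ with $t_0=0$.

Let $k<n$. Of two opposite facets of $Y_k$, one is at distance at least $s$ from $x(t_k)$. Call it $Y_{k+1}$. A hyperplane strictly separates it from $B(x(t_k),s/2)$. Hence there is a large ball, given by $q\le0$ as in Lemma \ref{lem:hide}, with $q<0$ on $Y_{k+1}$ and $q>0$ on $B(x(t_k),s/2)$. Lemma \ref{lem:hide}, with $X=x([0,t_k])$, gives $f_{k+1}$.

By locality, the trajectory on $[0,t_k]$ is unchanged. Since $f_{k+1}>0$ on $B(x(t_k),s/2)$, the new trajectory must leave this ball. Let $t_{k+1}$ be the first time after $t_k$ at which it meets the boundary. Both properties are preserved. For $k=n$, the length is at least $ns/2=\sqrt n\,r/8$.
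\end{proof}

\begin{remark}
Theorems \ref{thm:finite} and \ref{thm:lower} call for three comments.
\begin{itemize}
\item Taking $r_0=r$, the optimal worst-case time for $R\le r$ and speed $v$ is $\Theta(\sqrt n\,r/v)$. The order is the same for convex functions, for monotone maps, and for all of $\mathcal M$.
\item The ratio $L/\mu$ is unrestricted in Theorem \ref{thm:lower}. The theorem does not exclude faster methods for a fixed condition number.
\item Measurements are exact, computation time is not charged, and the sampling instants may accumulate at the arrival time. The absolute constants obtained from Lemma \ref{lem:reverse} are very large, so the results identify the optimal order rather than a practical tuning.
\end{itemize}
\end{remark}

\begin{example}
The Zakharov function simulated in \cite{chen} is convex, but its gradient is not globally Lipschitz, so the fixed-time theorems there do not apply. The saddle-point map $F(x)=[x_2,-x_1]^{\rm T}$ is monotone, but every flow parallel to $F$ keeps $\|x\|$ constant, whatever its scalar gain. Both problems belong to $\mathcal M$, and GM (\ref{eq:GM}) solves both with the same parameters.
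\end{example}

\section{Design of optimal fixed-time GM}\label{sec4}
A time bound independent of $R$ requires a speed that grows with $R$. Let $\psi:[0,\infty)\to(0,\infty)$ be nondecreasing. A local GM is said to \emph{obey} $\psi$ if $\|\dot x_F\|\le\psi(R)$ almost everywhere for every $F\in\mathcal M$. The value of $R$ is not given to the method. Define
\[
I_\psi=\int_0^\infty\frac{{\rm d}s}{\psi(s)}.
\]
When $I_\psi<\infty$, run (\ref{eq:GM}) with $r_0=\psi(0)I_\psi$ and with the speed
\begin{equation}\label{eq:speed}
\|\dot x\|=\begin{cases}\psi(0)&\text{in stage }0,\\ \psi(r_{i-1})&\text{in stage }i\ge1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:fixed}
If $I_\psi<\infty$, then GM (\ref{eq:GM}) with speed (\ref{eq:speed}) obeys $\psi$. For every $F\in\mathcal M$ and every initial condition,
\[
T(F)\le5C_1\sqrt n\,I_\psi.
\]
\end{theorem}
\begin{proof}
Stage $i\ge1$ starts only if $R>r_{i-1}$, so the speed never exceeds $\psi(R)$. Stage $0$ lasts at most $C_1\sqrt n\,I_\psi$. Stage $i\ge1$ lasts at most
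\[
\frac{C_1\sqrt n\,r_i}{\psi(r_{i-1})}\le4C_1\sqrt n\int_{r_{i-1}/2}^{r_{i-1}}\frac{{\rm d}s}{\psi(s)}.
\]
These intervals of integration do not overlap, and summation gives the bound.
\end{proof}

Both the integrability condition and the factor $\sqrt n$ are necessary.

\begin{theorem}\label{thm:fixedlower}
Every local GM that obeys $\psi$ satisfies
\[
\sup_{f\in\mathcal C}T(\nabla f)\ge\max\Big\{I_\psi,\ \frac{\sqrt n}8\sup_{r>0}\frac r{\psi(r)}\Big\}.
\]
\end{theorem}
\begin{proof}
The second bound follows from Theorem \ref{thm:lower}. For the first, let $x(0)=0$ and $f(x)=\|x-a\|^2$, and assume that the trajectory reaches $a$. For $0<s<\|a\|$, let $t_s$ be the first time at which $\|x\|=s$, and put $a_s=sa/\|a\|$.

If $t<t_s$, the minimum of $f$ on $x([0,t])$ exceeds $f(a_s)$. Subtract from $f$ a constant between these two values and apply part 2) of Lemma \ref{lem:hide}. This gives a function with $R=s$ and the same trajectory on $[0,t]$. Hence $\|\dot x\|\le\psi(s)$ almost everywhere on $[0,t_s]$, and
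\[
t_s-t_{s'}\ge(s-s')/\psi(s),\qquad0<s'<s.
\]
Summing over finer and finer partitions gives $T(\nabla f)\ge\int_0^{\|a\|}{\rm d}s/\psi(s)$. Let $\|a\|\to\infty$.
\end{proof}

\begin{remark}
Two consequences follow.
\begin{itemize}
\item A fixed-time GM obeying $\psi$ exists for all convex, or all monotone, problems if and only if $I_\psi<\infty$. For each such $\psi$, the optimal time grows as $\Theta(\sqrt n)$.
\item A speed limit that is affine in $R$ is never sufficient on these classes. The design of \cite{chen} with $\alpha=1$ does have a speed proportional to $R$, which is possible because its bounds depend on $\mu$ and $L$.
\end{itemize}
\end{remark}

\begin{example}
For $\psi(s)=v(1+s^2)$, one has $I_\psi=\pi/(2v)$ and $\sup_rr/\psi(r)=1/(2v)$. The optimal fixed time therefore lies between $\sqrt n/(16v)$ and $5\pi C_1\sqrt n/(2v)$. To meet a prescribed deadline $T$ on every convex or monotone problem, a gain $v$ of order $\sqrt n/T$ is necessary and sufficient.
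\end{example}

\section{Conclusion}\label{sec5}
Finite-time and fixed-time convergence at bounded speed have been obtained for all differentiable convex functions and continuous monotone maps that have a solution. The cost of dropping strong convexity is a factor of order $\sqrt n$ over the straight path to the solution, and this factor is unavoidable. The same path length is attained by a discrete method with polynomially many gradient evaluations, and the speed limits that allow a fixed time have been characterized. The following questions remain:
\begin{itemize}
\item whether the optimal length can be attained with a moderate constant and polynomial computation per measurement;
\item whether a finite-dimensional differential equation without switching can attain it;
\item how the bounds change under noisy or delayed measurements.
\end{itemize}

\end{document}
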